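# Estimating the Distance to Unions of Rectangles in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an arbitrary Boolean function over $[b]^n$ can be fitted by a union of $s$ rectangles of unrestricted dimension. The distribution is uniform and membership queries are allowed. We prove the following.

- The error of the best fit can be estimated to within $\pm\epsilon$ with $\mathrm{poly}(s/\epsilon)$ queries, independently of both $n$ and $b$. The same holds for majorities, decision lists and other small circuits over $s$ rectangles.
- A union of $s$ rectangles whose error is within $\epsilon$ of the best can be found in time $2^{\mathrm{poly}(s/\epsilon)}\mathrm{poly}(n,\log b)$.
- If a side may also be the complement of an interval, then even testing a single rectangle takes $\Omega(\sqrt n)$ queries.

Rectangles over a large alphabet can be far from every junta, so the methods used to test DNF formulae do not apply. Our main tool is a procedure that zooms in on the relevant range of a coordinate without identifying the coordinate. We combine it with an entropy argument for sampling many-player games.

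## 1 Introduction

### 1.1 Motivation

A *rectangle* in $[b]^n=\{0,\dots,b-1\}^n$ is a product of $n$ intervals. Unions of $s$ rectangles are what $s$-term DNF formulae become when the attributes are numerical. Atıcı and Servedio [AS] showed how to learn several classes of such unions from membership queries when both $n$ and $b$ are large. They assume that the target lies exactly in the class, and that each rectangle constrains only polylogarithmically many coordinates. We drop both assumptions and ask how well $s$ rectangles can describe an arbitrary function.

Dimension matters here in a way that it does not over the Boolean cube. When $b=2$, a rectangle that constrains many coordinates is tiny and can be ignored. When $b=n$, the rectangle $\{0,\dots,b-2\}^n$ has density about $1/e$ and is far from every function of $o(n)$ coordinates. Varying the set of constrained coordinates gives $2^{\Omega(n)}$ rectangles at pairwise constant distance, so learning even one rectangle takes $\Omega(n)$ queries.

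Our main result is that the error of the best fit can nevertheless be estimated with a number of queries that depends on neither $n$ nor $b$.

### 1.2 Previous results

Jackson's Harmonic Sieve [J] learns unions of rectangles in polynomial time for constant $b$, and [AS] extends it to large $b$ for rectangles of low dimension. Beimel and Kushilevitz [BK] exactly learn unions of $O(\log n)$ arbitrary rectangles. For arbitrary targets, polynomial regression [BOW, HY] gives improper learners under product distributions, with an exponent of $n$ that grows with $1/\epsilon$. Gheorghiu [G] recently gave an improper agnostic learner for $b=2$ that runs in polynomial time for constant $\epsilon$.

Testing and distance estimation [GGR, PRR] have been studied in several special cases.

**One or two coordinates.** Unions of intervals are testable [KR, BBBY], and the distance to them can be estimated [BH]. Unions of $s$ unordered product sets in two coordinates are testable [PRS].

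**Few relevant coordinates.** The class of $s$-term DNF formulae is testable with $\mathrm{poly}(s/\epsilon)$ queries, because each such formula is close to a junta [DLM+]. A relative-error tester appears in [CPPS]. Distance to juntas, and to low-dimensional classes in Gaussian space, can be estimated with no dependence on $n$ [DMN1, DMN2].

**Bounded arity.** The value of a dense constraint satisfaction problem can be estimated from a random subinstance [GGR, AFKK, AIM]; see [BCC+] for large arity. The sample size grows with the arity, which in our problem is $n$.

We know of no earlier bound independent of $n$ and $b$, even for ordinary testing of unions of two rectangles.

The closest work in spirit is that of Bao, Helsen and Nguyen [BHN]. They estimate the fidelity of a quantum state with the nearest product state, using a number of copies independent of the number of parties and exponential in $\mathrm{poly}(1/\epsilon)$. Their analysis merges the parties into a few random blocks, a device that goes back to junta testing [FKR+]. We use it too.

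### 1.3 Our techniques and results

For $\Phi\colon\{0,1\}^s\to\{-1,1\}$, let $\mathcal C_\Phi$ be the class of functions $\Phi(R_1,\dots,R_s)$, where the $R_j$ are indicators of rectangles. Unions correspond to $\Phi=\mathrm{OR}$.

**Theorem 1.1.** *There is an algorithm that, given $\Phi$, $\epsilon$, $\delta$ and membership queries to any $f\colon[b]^n\to\{-1,1\}$, estimates $\mathrm{dist}(f,\mathcal C_\Phi)$ to within $\pm\epsilon$ with probability at least $1-\delta$. It makes $\mathrm{poly}(s/\epsilon)\log(2/\delta)$ queries.*

**Corollary 1.2.** *(i) For any family $\mathcal F$ of functions $\Phi$, the distance to $\bigcup_{\Phi\in\mathcal F}\mathcal C_\Phi$ can be estimated with $\mathrm{poly}(s/\epsilon)\log(2|\mathcal F|/\delta)$ queries. This is polynomial for weighted majorities, decision lists and circuits of size $\mathrm{poly}(s)$ over $s$ rectangles.*

*(ii) Theorem 1.1 holds under every known product distribution. It holds under an unknown one if $\tilde O(ns/\epsilon^2)\log(2/\delta)$ unlabeled examples are also given.*

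The obvious approach, restricting $f$ to a small random grid, fails. Rescale the domain to $[0,1]^n$ and consider the set of points with no coordinate in $(1-2/n,\,1-1/n)$. This set is far from every rectangle. Yet on a random grid with $o(\sqrt n)$ values per coordinate it is, with high probability, exactly a rectangle. An estimator must examine the order of the values on a very fine scale. That scale differs from one coordinate to another, and we cannot afford even the $\log n$ queries needed to name a coordinate.

We proceed in three steps.

1. We assign to each coordinate a *window*, determined by $f$, outside which it need not be constrained. A random point has only $\mathrm{poly}(s/\epsilon)$ coordinates in their windows, on average.
2. We split the coordinates into random blocks. Windows come in four *types*. A few queries reveal whether a block has a coordinate in its window, and if so, the type of that window.
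3. Knowing the type lets us move this unknown coordinate through its window while keeping the query nearly uniform. The best fit is then approximately the value of a game with one player per block, which we estimate by sampling.

The first step also leads to a learning algorithm. Call a product set a *cyclic rectangle* if each side is an interval or the complement of an interval. These are the conjunctions of "basic $b$-literals" that the formal definition in [AS] admits.

**Theorem 1.3.** *The class $\mathcal C_\Phi$ is properly agnostically learnable with $\mathrm{poly}(n,s/\epsilon,\log(1/\delta))$ membership queries, in time $2^{\mathrm{poly}(s/\epsilon)}\mathrm{poly}(n,\log b,\log(1/\delta))$. The same holds for cyclic rectangles.*

In contrast, Theorem 1.1 fails for cyclic rectangles, already when $s=1$.

**Theorem 1.4.** *Let $b=n$. Distinguishing cyclic rectangles from functions at distance more than $1/100$ from every cyclic rectangle takes $\Omega(\sqrt n)$ adaptive queries.*

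Both algorithms use an exhaustive search of size $2^{\mathrm{poly}(s/\epsilon)}$. Fully polynomial time is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Indeed, with $b=2$ and $\epsilon=2^{-n-2}$, either algorithm decides whether a truth table has an $s$-term DNF, which is NP-hard [AHM+]. We have not tried to optimize the exponents, and they are large.

### 1.4 Organization

Section 2 collects definitions and tools. Sections 3, 4 and 5 carry out the three steps above and prove Theorem 1.1 and Corollary 1.2. Sections 6 and 7 prove Theorems 1.3 and 1.4.

## 2 Preliminaries

### 2.1 The model

An algorithm may query an arbitrary $f\colon[b]^n\to\{-1,1\}$ at points of its choice. We write $\mathrm{dist}(f,\mathcal C)=\inf_{g\in\mathcal C}\Pr[f\ne g]$. A *proper agnostic learner* outputs, with probability at least $1-\delta$, some $g\in\mathcal C$ with $\Pr[f\neq g]\le\mathrm{dist}(f,\mathcal C)+\epsilon$. Intervals may be empty.

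It is convenient to work in the continuum.

**Lemma 2.1.** *Let $\mu=\prod_i\mu_i$ be a product distribution on $[b]^n$. Let $\kappa_i\colon[0,1]\to[b]$ be nondecreasing and send the uniform distribution to $\mu_i$. Then the distance from $f$ to $\mathcal C_\Phi$ under $\mu$ equals the distance from $f\circ\kappa$ to $\mathcal C_\Phi$ under the uniform distribution on $[0,1]^n$. The same holds for cyclic rectangles.*

*Proof.* The preimage of a rectangle under $\kappa$ is a rectangle. Conversely, let $g\in\mathcal C_\Phi$ be defined on $[0,1]^n$. Draw $t\in(0,1)^n$ uniformly. Represent each $v$ in the support of $\mu_i$ by the point at relative position $t_i$ in the interval $\kappa_i^{-1}(v)$. This preserves order, so restricting $g$ to the representatives gives a member of the discrete class on the support of $\mu$. Its expected error is the error of $g$. ∎

From now on $f$ is a measurable function on $[0,1]^n$, null sets are ignored, and $|A|$ is the measure of a set $A\subseteq[0,1]$. Put
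$$\mathrm{opt}=\sup_{g\in\mathcal C_\Phi}\mathbf E[fg]=1-2\,\mathrm{dist}(f,\mathcal C_\Phi).$$
Fix an integer $M\ge\max(s,2)$. All errors will be $O(1/M)$ with absolute constants. In the end we take $M=\lceil Cs/\epsilon\rceil$ for a large constant $C$.

### 2.2 The functions we study

A *label function* is a measurable map $\lambda_i\colon[0,1]\to\{0,1\}^s$. For $a\in\{0,1\}^s$ let
$$g_{a,\lambda}(x)=\Phi\big(a\wedge\lambda_1(x_1)\wedge\dots\wedge\lambda_n(x_n)\big),$$
where $\wedge$ acts componentwise. Call $\lambda_i$ *convex* if each of its components is the indicator of an interval. Then $\mathcal C_\Phi$ consists of the functions $g_{a,\lambda}$ with every $\lambda_i$ convex.

Let $\mathbf 1$ be the all-ones vector. Put $A_i=\{v:\lambda_i(v)\ne\mathbf 1\}$ and $p_i=|A_i|$. Define the two-sided tail
$$T(t)=\{v\in[0,1]:\min(v,1-v)\le t/2\},$$
which has measure $\min(t,1)$. If $\lambda_i$ is convex, then $A_i$ is the complement of an interval, so
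$$A_i\subseteq T(2p_i).\tag{1}$$
Changing the label functions on sets of total measure $t$ changes the correlation of $g_{a,\lambda}$ with any $[-1,1]$-valued function by at most $2t$.

### 2.3 Smoothing and influences

Let $\mathbf E_S$ denote averaging over the coordinates in $S$. We use the Hoeffding decomposition $f=\sum_S f_S$ (see [O, Section 8.3]). Its terms are orthogonal, $f_S$ depends only on the coordinates in $S$, and $\mathbf E_if_S=0$ for $i\in S$. All norms are $L^2$ norms.

Let $d=M^3$. A *noisy copy* $\tilde x$ of $x$ is obtained by redrawing each coordinate independently with probability $1/d$. Put $h(x)=\mathbf E[f(\tilde x)]$. One query gives an unbiased estimate of $h(x)$. Since $h_S=(1-1/d)^{|S|}f_S$,
$$\sum_S|S|\,\|h_S\|^2\le d,\qquad \sum_S|S|^2\,\|h_S\|^2\le d^2.\tag{2}$$

Define
$$D_S=h-\mathbf E_Sh,\qquad \iota_i(v)=\mathbf E[D_i(x)^2\mid x_i=v],\qquad I_i=\int_0^1\iota_i=\|D_i\|^2.$$
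Then $0\le\iota_i\le4$, $\sum_iI_i\le d$ and $\|D_S\|^2\le\sum_{i\in S}I_i$. Two queries give a bounded unbiased estimate of $D_S(x)$. Multiplying two independent estimates gives one of $D_S(x)^2$.

**Lemma 2.2.** *The following hold for rectangles and for cyclic rectangles.*

*(a) Every $g\in\mathcal C_\Phi$ has $\mathbf E[hg]\le\mathrm{opt}$.*

*(b) If $\sum_ip_i\le M^2$, then $|\mathbf E[(f-h)g_{a,\lambda}]|\le4/M$.*

*(c) Some $g_{a,\lambda}\in\mathcal C_\Phi$ has $\sum_ip_i\le M^2$ and $\mathbf E[hg_{a,\lambda}]\ge\mathrm{opt}-O(1/M)$.*

*Proof.* By symmetry, $\mathbf E[hg]=\mathbf E[f(x)g(\tilde x)]$. Once the redrawn coordinates and their new values are fixed, $x\mapsto g(\tilde x)$ lies in $\mathcal C_\Phi$. This gives (a). Part (b) follows from $\Pr[g(x)\ne g(\tilde x)]\le2\sum_ip_i/d$.

For (c), start with a function within $1/M$ of opt. Delete each rectangle $R_j$ of volume below $M^{-2}$, by setting $a_j=0$ and making its sides full. This costs at most $2/M$. If a remaining rectangle has side lengths $1-p_{ij}$, then $\sum_ip_{ij}\le\ln M^2\le M$. Hence $\sum_ip_i\le M^2$, and (b) applies. ∎

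To *freeze* coordinate $i$ is to replace $a$ by $a\wedge\lambda_i(v)$ for the best choice of $v$, and then to replace $\lambda_i$ by the constant $\mathbf 1$.

**Lemma 2.3.** *Freezing $i$ decreases $\mathbf E[hg_{a,\lambda}]$ by at most $2\big(p_i\int_{A_i}\iota_i\big)^{1/2}$.*

*Proof.* Write $g=g_{a,\lambda}$. For uniform $v$ the expected loss is $\mathbf E[h(g-\mathbf E_ig)]=\mathbf E[D_ig]$. Let $g'$ be $g$ with $\lambda_i$ replaced by $\mathbf 1$. It does not depend on $x_i$, so $\mathbf E[D_ig']=0$. Also $g=g'$ unless $x_i\in A_i$. The loss is therefore at most $2\,\mathbf E[\,|D_i|\,;\,x_i\in A_i]$. Apply Cauchy–Schwarz. ∎

### 2.4 Additional tools: sampling a game

In an $r$-player *game*, player $j$ receives a question $z_j$, drawn independently of the other questions. The player returns an answer $\ell_j=\sigma_j(z_j)$ from a set of size at most $L$, where $L\ge3$. The payoff is a measurable function $U(z,\ell)\in[-1,1]$. Let $\mathrm{val}$ be the supremum of the expected payoff over all strategies $\sigma$.

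Draw $m$ independent questions for each player. Let $\widehat{\mathrm{val}}$ be the value of the game in which each player receives a uniformly random entry of its own list, together with the index of that entry.

Results like the next one are known [AFKK, AIM, BCC+]. We include a proof for arbitrary question spaces. It uses the conditioning method of [RT, YZ].

**Lemma 2.4.** *If $m=k^2+k$ for an integer $k\ge1$, then $\mathbf E|\widehat{\mathrm{val}}-\mathrm{val}|\le6\sqrt{\Lambda/k}$, where $\Lambda=r\ln L$.*

*Proof.* We may assume that the question spaces are finite, by approximating $U$ with step functions in the norm $\mathbf E_z\max_\ell|\cdot|$. The payoff of a fixed optimal strategy in the sampled game has mean val and variance at most $r/m$. Thus $\mathbf E(\mathrm{val}-\widehat{\mathrm{val}})_+\le\sqrt{r/m}$. It remains to show that $\mathbf E\,\widehat{\mathrm{val}}\le\mathrm{val}+4\sqrt{\Lambda/k}$.

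Attach optimal answers to the sampled questions. Arrange the question–answer pairs $G^t_j$ in an array with $m$ rows and one column per player, and permute each column independently at random. The questions keep their joint law. The law of the array is invariant under permuting any column, and each row has expected payoff $\mathbf E\,\widehat{\mathrm{val}}$.

Let $P_t$ denote the first $t$ rows and $z^t$ the questions in row $t$. The vectors $z^1,\dots,z^m$ are independent, and the answers in $P_t$ have entropy at most $t\Lambda$. Hence the mutual informations satisfy $\sum_{t'>t}\mathrm I(z^{t'};P_t)\le t\Lambda$. By symmetry, for $t\le k$,
$$\mathrm I(z^{t+1};P_t)\le\frac{t\Lambda}{m-t}\le\frac\Lambda k.\tag{3}$$

Let $\alpha_t=\sum_j\mathrm H(G_j^{t+1}\mid P_t)$. Then $\alpha_0\le\mathrm H(z^1)+\Lambda$, and (3) gives $\alpha_k\ge\mathrm H(z^1)-\Lambda$. So $\alpha_t-\alpha_{t+1}\le2\Lambda/k$ for some $t<k$. By the chain rule, and by swapping two entries of column $j$ in the $j$th term,
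$$\mathrm H(G^{t+1}\mid P_t)=\sum_j\mathrm H(G_j^{t+2}\mid P_t,G^{t+1}_{<j})\ge\alpha_{t+1}.$$

Given $P_t$, let $\nu_j$ be the law of $G^{t+1}_j$. The average divergence of the conditional law of $G^{t+1}$ from $\prod_j\nu_j$ is $\alpha_t-\mathrm H(G^{t+1}\mid P_t)\le2\Lambda/k$. By Pinsker's inequality, their average total variation distance is at most $\sqrt{\Lambda/k}$.

The average divergence of the question marginal of $\prod_j\nu_j$ from the true question law is $\sum_j\mathrm I(z_j^{t+1};P_t)$. This is at most $\Lambda/k$, by independence and (3).

Now let player $j$ answer according to $\nu_j$ conditioned on its question, and arbitrarily on questions of $\nu_j$-probability zero. On average over $P_t$, this randomized strategy earns at least $\mathbf E\,\widehat{\mathrm{val}}-4\sqrt{\Lambda/k}$. No randomized strategy earns more than val. ∎

## 3 The window of a coordinate

In this section we show that each coordinate needs to be constrained on only one range of scales. Set
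$$\rho=M^{12},\qquad \tau_0=M^{-18},\qquad q=2M^{23},$$
and fix a threshold $\tau\in[\tau_0,2\tau_0]$. For integers $k\ge-2$ let
$$V_k=T(\rho^{-k})\setminus T(\rho^{-k-3}).$$
For each $u\in\mathbb Z_3$, the sets $V_k$ with $k\equiv u\pmod 3$ form a partition $\mathcal P_u$ of $[0,1]$. Let $\mathcal P_*=\{[0,1]\}$. We write $\iota_i(V)$ for the average of $\iota_i$ over $V$.

**Definition 3.1.** Coordinate $i$ is *major* if $I_i\ge\tau/2$. Its *window* is then $W_i=[0,1]$ and its *type* is $*$.

Otherwise $i$ is *minor*. Let $k_i$ be the least $k$ with $\iota_i(V_k)\ge\tau$. The window is $W_i=V_{k_i}$ and the type is $k_i\bmod3$. If there is no such $k$, put $k_i=\infty$ and $W_i=\emptyset$.

For $k\le0$ we have $|V_k|\ge1/2$, so a minor coordinate has $k_i\ge1$. Its window, if nonempty, consists of two intervals of equal length separated by a central gap. The measures $w_i=|W_i|$ satisfy
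$$w_i\le2I_i/\tau_0,\qquad\sum_iw_i\le2M^{21}.\tag{4}$$
For minor $i$ we also have $\rho^{-k_i}\le2w_i$.

Cut each part of each partition into $q$ *cells* of equal measure, numbered by $[q]$ from left to right. A *pattern* $J$ is a list of $s$ intervals $\{\alpha_j,\dots,\beta_j-1\}$, where $0\le\alpha_j\le\beta_j\le q$. The vector $J(c)\in\{0,1\}^s$ records which of them contain $c$.

Every pattern is *admissible* for type $*$. A pattern is admissible for a type in $\mathbb Z_3$ if it can be written with $\alpha_j\le q/2\le\beta_j$ for all $j$. In particular, a pattern with $J(c)$ constant in $c$ is admissible for every type.

**Definition 3.2.** The system $\lambda$ is *aligned* if each $\lambda_i$ equals $\mathbf 1$ outside $W_i$ and equals $J^{(i)}(c)$ on cell $c$ of $W_i$, for some pattern $J^{(i)}$ admissible for the type of $i$.

**Lemma 3.3.** *The maximum of $\mathbf E[hg_{a,\lambda}]$ over all $a$ and all aligned $\lambda$ is $\mathrm{opt}\pm O(1/M)$.*

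*Proof.* Let $\lambda$ be aligned. For each minor $i$ with $k_i<\infty$, reset $\lambda_i$ to zero on $T(\rho^{-k_i-3})$. By admissibility, every label function is now convex. The measure changed is at most $2\rho^{-3}\sum_iw_i=O(1/M)$. Lemma 2.2(a) gives the upper bound.

For the lower bound, start from the function in Lemma 2.2(c). For each minor $i$ with $p_i>0$, let $k\ge0$ be the largest integer with $A_i\subseteq T(\rho^{-k})$. By (1), $\rho^{-k}<2\rho p_i$. If $k<k_i$, then $\iota_i(V_k)<\tau$, and so
$$\int_{A_i}\iota_i\le\rho^{-k}(\tau+4\rho^{-3})\le6M^{-6}p_i.$$
Freeze these coordinates one at a time. By Lemma 2.3 the total loss is at most $5M^{-3}\sum_ip_i\le5/M$.

Every minor coordinate now has $A_i\subseteq T(\rho^{-k_i})$, so each of its $s$ intervals contains the central gap. Reset $\lambda_i$ to $\mathbf 1$ on $T(\rho^{-k_i-3})$. Then, in every coordinate, round the endpoints inside $W_i$ to cell boundaries. The result is aligned, and the measure changed is at most $(2\rho^{-3}+2s/q)\sum_iw_i=O(1/M)$. ∎

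## 4 Recognizing a window without finding its coordinate

### 4.1 Setting up the blocks

Set $r=M^{87}$ and $\eta=M^{-40}$. Draw $\tau$ uniformly from $[\tau_0,2\tau_0]$. Place each coordinate independently in one of $r$ *blocks*, chosen uniformly.

For $i$ in block $B$ define
$$C_i=\mathbf E_{B\setminus i}D_i=\sum_{S\cap B=\{i\}}h_S.$$
We measure the interaction within blocks by
$$\Gamma=\sum_B\sum_{i\ne j\in B}I_iI_j+\sum_i\|D_i-C_i\|^2,$$
where pairs $i\neq j$ are ordered. Two given coordinates share a block with probability $1/r$. Hence (2) gives
$$\mathbf E\,\Gamma\le2d^2/r=2M^{-81}.\tag{5}$$

Coordinate $i$ is *active* at $x$ if $x_i\in W_i$. By (4), the probability over $x$ that some block has two active coordinates is at most
$$\sum_B\sum_{i\ne j\in B}w_iw_j\le4M^{36}\Gamma.\tag{6}$$

### 4.2 Finding the type

Fix a block $B$, a point $x_B\in[0,1]^B$ and $u\in\mathbb Z_3\cup\{*\}$. Draw $x'$ with independent coordinates as follows. For $i\in B$, draw $x'_i$ uniformly from the part of $\mathcal P_u$ containing $x_i$. Draw the other coordinates uniformly from $[0,1]$. Define
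$$N_u(x_B)=\mathbf E[D_B(x')^2\mid x_B].$$

> **Algorithm 1:** $\mathrm{Type}(B,x_B)$
>
> 1. For each $u$, compute an estimate $\tilde N_u$ that is within $\eta$ of $N_u(x_B)$ except with probability $1/(rM)$.
> 2. If $\tilde N_*\ge\tau/2$, return $*$.
> 3. If some $u\in\mathbb Z_3$ has $\tilde N_u\ge\tau>\tilde N_{u-1}$, return it. (There is at most one.)
> 4. Otherwise return $\bot$.

This takes $O(\eta^{-2}\log M)$ queries.

**Lemma 4.1.** *With probability $1-O(1/M)$ over the blocks, $\tau$, a uniform $x$ and the estimates, the following holds for every block $B$. At most one coordinate of $B$ is active, and $\mathrm{Type}(B,x_B)$ returns its type, or $\bot$ if there is none.*

*Proof.* Let $Y_{i,u}=\iota_i(V)$, where $V$ is the part of $\mathcal P_u$ containing $x_i$. For fixed $u$ these variables are independent and nonnegative, with means $I_i$. They depend on neither the blocks nor $\tau$.

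We first show that $N_u(x_B)$ is close to $\max_{i\in B}Y_{i,u}$, taken to be $0$ if $B$ is empty. Fix the blocks and $u$. Write $Y_i=Y_{i,u}$, and write $[F]=\mathbf E[F(x')^2\mid x_B]$ for a function $F$. The mean of $[F]$ is $\|F\|^2$. We need four estimates.

1. We have $D_B-\sum_{i\in B}C_i=\sum_{|S\cap B|\ge2}h_S$. So $\sum_B[D_B-\sum_{i\in B}C_i]$ has mean at most $\Gamma$.

2. By Jensen's inequality $Y_i-[C_i]\ge0$. Its mean is $\|D_i-C_i\|^2$, and these means sum to at most $\Gamma$.

3. Let $\bar C_i$ be the function of the coordinates outside $B$ obtained by averaging $C_i$ over the part containing $x_i$. Then
$$X_B:=\Big[\sum_{i\in B}C_i\Big]-\sum_{i\in B}[C_i]=\sum_{i\ne j\in B}\langle\bar C_i,\bar C_j\rangle.$$
The $\bar C_i$ are independent and have mean zero, and $\mathbf E\|\bar C_i\|^2\le I_i$. Terms from distinct unordered pairs are therefore uncorrelated, and $\sum_B\mathbf EX_B^2\le2\Gamma$.

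4. We have $(\sum_{i\in B}Y_i-\max_{i\in B}Y_i)^2\le\sum_{i\ne j\in B}Y_iY_j$. Summed over the blocks, the right side has mean at most $\Gamma$.

By Markov's inequality, except with probability $O(\Gamma/\eta^2)$, every block satisfies
$$\Big[D_B-\sum_{i\in B}C_i\Big]\le\eta^2,\qquad\Big|\Big[\sum_{i\in B}C_i\Big]-\max_{i\in B}Y_i\Big|\le3\eta.$$
Since $[\cdot]^{1/2}$ is a seminorm and $[D_B]\le4$, this gives $|N_u-\max_{i\in B}Y_i|\le8\eta$. By (5), with probability $1-O(1/M)$,
$$\big|\tilde N_u-\max_{i\in B}Y_{i,u}\big|\le9\eta\quad\text{for all }B\text{ and }u.$$

We exclude three more events, each of probability $O(1/M)$.

- Some $Y_{i,u}$ is within $9\eta$ of $\tau$ or $\tau/2$. This requires $Y_{i,u}\ge\tau_0/4$, and the expected number of such pairs $(i,u)$ is at most $16d/\tau_0$. The random threshold comes that close to a given value with probability $O(\eta/\tau_0)$. Finally, $d\eta/\tau_0^2=1/M$.
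- Some block has two active coordinates. This is bounded by (5) and (6).
- Some minor $i$ has $x_i\in T(\rho^{-k_i-2})$. This has probability at most $2\rho^{-2}\sum_iw_i\le4M^{-3}$.

Now every comparison in Algorithm 1 has the outcome it would have with $\max_{i\in B}Y_{i,u}$ in place of $\tilde N_u$. In particular, the algorithm returns $*$ exactly when $B$ contains a major coordinate.

Suppose that all coordinates of $B$ are minor. For $i\in B$, choose $k\ge0$ with $x_i\in T(\rho^{-k})\setminus T(\rho^{-k-1})$. The parts containing $x_i$ are $V_{k-2}$, $V_{k-1}$ and $V_k$, and we have $k\le k_i+1$.

If $i$ is inactive then $k<k_i$, so $Y_{i,u}<\tau$ for all $u\in\mathbb Z_3$. If $i$ is active then $k\in\{k_i,k_i+1\}$, so both $V_{k_i}$ and $V_{k_i-1}$ contain $x_i$. Thus $Y_{i,u}\ge\tau>Y_{i,u-1}$ for $u=k_i\bmod 3$. The algorithm therefore returns the type of the active coordinate, or $\bot$ if there is none. ∎

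## 5 Estimating the distance

### 5.1 The window game

Fix the blocks and $\tau$. The game has one player for each block, and one extra player who receives no information and answers with $a\in\{0,1\}^s$.

The question to block $B$ is $(x_B,u_B)$, where $x_B$ is uniform and $u_B=\mathrm{Type}(B,x_B)$. The answer is a pair $(c,J)$, where $c\in[q]$ and $J$ is a pattern. The number $c$ is meant as a guess of the cell occupied by the active coordinate. Each block then independently produces a point $y_B$ and a vector $e_B\in\{0,1\}^s$.

- If $u_B=\bot$, then $y_B=x_B$ and $e_B=\mathbf 1$.
- Otherwise the block is *shuffled*. For $i\in B$, let $c_i$ be the number of the cell containing $x_i$ within its part of $\mathcal P_{u_B}$. Draw one uniformly random permutation $\psi$ of $[q]$. Draw each $y_i$ independently and uniformly from cell $\psi(c_i)$ of the same part. Put $e_B=J(\psi(c))$. Here $J$ is first replaced by the all-ones pattern if it is not admissible for $u_B$.

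The payoff is $\mathbf E\big[h(y)\,\Phi(a\wedge\bigwedge_Be_B)\big]$. The law of $y$ does not depend on the answers.

The random permutation is what enforces the order. A correct guess applies a list of intervals to the active coordinate. A wrong guess yields a vector that is almost independent of that coordinate.

**Lemma 5.1.** *Over the choice of the blocks and $\tau$, the value of the window game satisfies $\mathbf E|\mathrm{val}-\mathrm{opt}|=O(1/M)$.*

*Proof.* Fix the blocks and $\tau$, and let $\beta$ be the conditional failure probability in Lemma 4.1. Fix $a$ and a strategy $\sigma$ for the blocks.

We define a random aligned system $\lambda$. Independently for each $i$ with $w_i>0$, draw a point $x_B$ of its block conditioned on $i$ being the only active coordinate. Let $(c,J)$ be the answer of $\sigma_B$ to $x_B$ and the type of $i$, with $J$ made admissible as above. If $c=c_i$, give $\lambda_i$ the pattern $J$. Otherwise give it the constant pattern with value $J(c')$, for a uniform $c'\in[q]$. If the conditioning event has probability zero, any admissible pattern may be used.

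We claim that
$$\Big|\text{payoff of }(a,\sigma)-\mathbf E_\lambda\mathbf E[hg_{a,\lambda}]\Big|=O\big(\beta+M^{36}\Gamma+M^{20}\sqrt\Gamma+1/M\big).\tag{7}$$

*An ideal experiment.* Call a block *single* if it has exactly one active coordinate at $x$. Replace $u_B$ by the type of that coordinate in each single block, and by $\bot$ in all other blocks. This changes the payoff by at most $2\beta$, and the blocks remain independent.

Define $y'$ from $y$ as follows. In each single block with active coordinate $i$, keep $y_i$ and redraw every other $y_j$ uniformly from $[0,1]\setminus W_j$. Leave the other blocks unchanged. In a single block, $y_i$ is uniform on $W_i$ whatever $x$ is. So, given the set $\mathcal A$ of active coordinates of $x$, the points $y'$ and $x$ have the same law. In particular $y'$ is uniform.

*Replacing $y$ by $y'$.* Let $\mathcal S_i$ be the event that $i$ is the only active coordinate of its block $B$. A shuffle of the type of $i$ preserves Lebesgue measure on $\{x_B:x_i\in W_i\}$, and this set contains $\mathcal S_i$. Hence
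$$\Pr[\mathcal S_i\text{ and }y_B\in F]\le\Pr[x_B\in F\text{ and }x_i\in W_i]\tag{8}$$
for every measurable $F$. The same bound holds for $y_B'$.

Let $\mathcal G_B$ be the event that $y_B$ and $x_B$ have the same active coordinates. By (6) and (8), all these events hold except with probability $4M^{36}\Gamma$. On $\mathcal G_B$, the laws of $y_B$ and $y'_B$ are dominated by the uniform law. To see this, split according to the active set, and apply (8) when that set is a singleton.

Now change $y$ into $y'$ one block at a time. By independence and domination, we may bound each step by taking the other blocks to be uniform. On $\mathcal S_i$ the two points agree outside $B\setminus i$, so $\mathbf E_{B\setminus i}h$ takes the same value at both. With (8) this gives
$$\mathbf E\Big[|h(y)-h(y')|\,;\,\bigcap_B\mathcal G_B\Big]\le2\sum_B\sum_{i\in B}\mathbf E\big[\,|D_{B\setminus i}(x)|\,;\,x_i\in W_i\big].$$
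We have $D_{B\setminus i}=\mathbf E_iD_{B\setminus i}+(D_i-C_i)$, and the first term does not depend on $x_i$. So the right side is at most
$$2\sum_B\sum_{i\in B}\bigg(w_i\Big(\sum_{j\in B\setminus i}I_j\Big)^{1/2}+\sqrt{w_i}\,\|D_i-C_i\|\bigg)=O(M^{20}\sqrt\Gamma),$$
by Cauchy–Schwarz and (4).

*Comparing the labels.* Condition on $\mathcal A$, and suppose that it meets each block at most once. We compare the law of $(y',\bigwedge_Be_B)$ with that of $(x,\bigwedge_i\lambda_i(x_i))$, where $\lambda$ is independent of $x$. Blocks with no active coordinate contribute $\mathbf 1$ in both.

In a single block, $x_B$ has the law used to define $\lambda_i$, and $y'_B$ is independent of $x_B$. If $c=c_i$, then $e_B$ is the value of $J$ at the cell containing $y'_i$, exactly as for $\lambda_i$. If $c\neq c_i$, then given $x_B$ and $y_B'$, the number $\psi(c)$ is uniform on the other $q-1$ cells. This is within total variation distance $1/q$ of the uniform $c'$.

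The two laws are therefore within $|\mathcal A|/q$ of each other. By (4), $\mathbf E|\mathcal A|/q\le M^{-2}$. Together with (6), this proves (7).

*Conclusion.* By (7), no strategy beats the best aligned system by more than the right side of (7). Conversely, take an aligned system with patterns $J^{(i)}$. Let each block answer $(c_i,J^{(i)})$ whenever $i$ is its only active coordinate. The random system defined above is then the given one. So val is within the right side of (7) of the maximum in Lemma 3.3. By (5) and Lemma 4.1, that right side has expectation $O(1/M)$. ∎

### 5.2 The algorithm

Each player has at most $L=q(q+1)^{2s}$ answers. Set
$$k=\lceil M^2(r+1)\ln L\rceil,\qquad m=k^2+k,\qquad N=\lceil M^2(s+mr\ln L)\rceil.$$

> **Algorithm 2:** Estimating $\mathrm{dist}(f,\mathcal C_\Phi)$
>
> 1. Draw the blocks and $\tau$.
> 2. For each block draw $m$ questions, using Algorithm 1.
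> 3. Repeat $N$ times: choose one of the $m$ questions independently for each block, generate $y$, record the permutations used, and query $f$ at a noisy copy $\tilde y$.
> 4. For each $a$ and each assignment of answers to the $mr$ questions, average $f(\tilde y)\,\Phi(a\wedge\bigwedge_Be_B)$ over the $N$ trials. Let $v$ be the largest average.
> 5. Output $(1-v)/2$.

**Proof of Theorem 1.1.** The algorithm makes $O(mr\eta^{-2}\log M)+N=\mathrm{poly}(M)$ queries.

Fix the outcome of steps 1 and 2. Each average in step 4 is an unbiased estimate of the payoff of one strategy in the sampled game. There are at most $2^sL^{mr}$ such strategies. The extra player gains nothing by varying $a$ over its list, since the payoff is an average over that list. Hoeffding's inequality therefore gives $\mathbf E|v-\widehat{\mathrm{val}}|=O(1/M)$.

Lemma 2.4 gives $\mathbf E|\widehat{\mathrm{val}}-\mathrm{val}|\le6/M$. With Lemma 5.1 we obtain $\mathbf E|v-\mathrm{opt}|=O(1/M)$. For $M=\lceil Cs/\epsilon\rceil$, Markov's inequality shows that the output is within $\epsilon$ of the distance with probability at least $9/10$. Take the median of $O(\log(2/\delta))$ runs. ∎

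**Proof of Corollary 1.2.** The queries do not depend on $\Phi$. For (i), use the same $O(\log(2|\mathcal F|/\delta))$ runs for all $\Phi\in\mathcal F$, and return the smallest median. Each listed family has $2^{\mathrm{poly}(s)}$ members.

For (ii), a known distribution is covered by Lemma 2.1. For an unknown $\mu$, draw examples $x^t$ for $t\in\mathbb Z_K$, and let $\hat\mu$ be the product of their empirical marginals. For each $\omega\in\mathbb Z_K^n$, the $K$ points $(x_1^{t+\omega_1},\dots,x_n^{t+\omega_n})$ are independent draws from $\mu$. Moreover, $\hat\mu$ is the average over $\omega$ of their empirical distributions.

The class $\mathcal C_\Phi$ labels $K$ points in at most $(K+1)^{2ns}$ ways. By convexity and the usual uniform convergence bound,
$$\mathbf E\sup_{g\in\mathcal C_\Phi}\Big|\Pr_{\hat\mu}[f\ne g]-\Pr_\mu[f\ne g]\Big|=O\Big(\sqrt{ns\log K/K}\Big).$$
Take $K=\tilde O(ns/\epsilon^2)$ and run Algorithm 2 under $\hat\mu$. Repeat and take the median. ∎

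## 6 Proper agnostic learning

A learner can afford to estimate every $I_i$, so it has no need for Section 4. We combine Lemma 2.3 with the exhaustive sampling method of Goldreich, Goldwasser and Ron [GGR].

**Proof of Theorem 1.3.** The argument is the same for both kinds of rectangle.

*A comparison function.* Start from Lemma 2.2(c) and freeze every $i$ with $p_i>M^6I_i$. By Lemma 2.3 this costs at most $2M^{-3}\sum_ip_i\le2/M$. Cut $[0,1]$ into $nM^2$ equal segments, and enlarge each side to the smallest union of segments containing it. This preserves the shape of the side, increases no $p_i$, and costs $O(1/M)$ in total. By Lemma 2.2(b), the resulting $g_{a,\lambda}$ has $\mathbf E[fg_{a,\lambda}]\ge\mathrm{opt}-O(1/M)$.

The learner computes estimates $\tilde I_i\in[I_i,I_i+1/n]$ and puts $\theta_i=\min(1,M^6\tilde I_i)$. Then $p_i\le\theta_i$ and $\sum_i\theta_i\le2M^9$. Let $\mathcal L_i$ be the set of label functions that have sides of the permitted shape, are constant on segments, and satisfy $p_i\le\theta_i$.

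Give each $i$ with $\theta_i>M^{-10}$ its own block. Pack the other coordinates greedily into blocks with $\sum_{i\in B}\theta_i\le2M^{-10}$. There are $r'=O(M^{19})$ blocks.

*Replacing one block.* We go through the blocks in order, replacing the labels of the comparison function by computed labels from the sets $\mathcal L_i$. At block $B$, let $a(\xi)$ be the conjunction of $a$ with the current labels of a point $\xi$ on the coordinates outside $B$. For $e\in\{0,1\}^s$ put
$$G(x_B,e)=\mathbf E_\xi\big[f(x_B,\xi)\,\Phi(e\wedge a(\xi))\big].$$
As a function of the labels in $B$, the correlation with $f$ is $F(\lambda_B)=\mathbf E\,G(x_B,\bigwedge_{i\in B}\lambda_i(x_i))$.

Draw $K=s(Mr')^2$ fresh points $\xi$, and branch over all $2^{sK}$ possibilities for their values $a(\xi)$. Let $\tilde G$ and $\tilde F$ be the versions of $G$ and $F$ that average over these points. On the correct branch, Hoeffding's inequality gives
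$$\mathbf E\sup_{\lambda_B}|F(\lambda_B)-\tilde F(\lambda_B)|\le\mathbf E\max_e|G(x_B,e)-\tilde G(x_B,e)|=O\big(\sqrt{s/K}\big).$$

Write $\tilde F(\lambda_i)$ for the value when all other labels in $B$ are $\mathbf 1$. Then
$$\Big|\tilde F(\lambda_B)-\tilde F(\mathbf 1)-\sum_{i\in B}\big(\tilde F(\lambda_i)-\tilde F(\mathbf 1)\big)\Big|\le3\sum_{i\ne j\in B}\theta_i\theta_j.$$
Indeed, suppose that exactly $t$ labels differ from $\mathbf 1$ at $x_B$. The integrand on the left is zero if $t\le1$, and is at most $2t+2\le3t(t-1)$ in absolute value otherwise. Summed over the blocks, the right side is $O(1/M)$.

We may therefore optimize each $\lambda_i$ separately. One sample of $\mathrm{poly}(n,M)$ points $x_B$ estimates $\tilde F(\lambda_i)$ to within $1/(nM)$, simultaneously for all branches, all $i\in B$ and all $\lambda_i\in\mathcal L_i$.

The estimate is a sum over segments, with each term depending only on the label of its segment. We maximize it over $\mathcal L_i$ by dynamic programming, in time $2^{O(s)}\mathrm{poly}(n,M)$. The state records the current label, the number of times (at most two) that each component has changed, and the number of segments whose label is not $\mathbf 1$.

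*Conclusion.* Arrange for the estimates to fail with total probability at most $1/M$. On the branch that is correct at every block, the expected total loss is $O(r'\sqrt{s/K}+1/M)=O(1/M)$.

Branching also over $a$ gives $2^{\mathrm{poly}(M)}$ candidates. Transfer each to $[b]^n$ as in Lemma 2.1, which preserves its expected correlation. No candidate exceeds opt. So by Markov's inequality, with probability at least $9/10$ some candidate is within $O(1/M)$ of opt. Repeat $O(\log(2/\delta))$ times and select the best candidate on a fresh sample.

All branches share their queries. All functions involved are constant on cubes of side $1/(nM^2b)$, so $O(\log(nMb))$ bits per coordinate suffice. ∎

## 7 A lower bound for cyclic rectangles

Section 3 used the fact that a long interval can omit values only near the ends of the axis. A cyclic side can omit values anywhere. To check that it omits only one arc, a tester must find two omitted values in the same coordinate.

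**Proof of Theorem 1.4.** Let $b=n$ be large. Choose independent sets $S_i\subseteq[b]$, and let $F=\{x:x_i\notin S_i\text{ for all }i\}$.

In the *yes* distribution, $S_i$ is a uniformly random singleton, so $F$ is a cyclic rectangle. In the *no* distribution, $S_i$ is empty with probability $1/2$, and is otherwise a uniformly random pair.

*The no instances are far.* Call $i$ *split* if $S_i$ has two elements at cyclic distance at least $b/4$. With probability $1-o(1)$, at least $n/5$ coordinates are split. Also $\Pr[F]\ge(1-2/n)^n\ge1/10$.

Suppose that a cyclic rectangle $R$ is within $1/100$ of $F$. Then $\Pr[R\mid F]\ge9/10$ and $\Pr[F\mid R]\ge8/9$. Both probabilities factor over the coordinates, and in each coordinate the values omitted by $R$ form a cyclic arc.

If that arc contained both elements of a split $S_i$, it would contain at least $b/4-1$ other values, giving $\Pr[R\mid F]\le4/5$. So $R$ retains an element of $S_i$ in every split coordinate. But then $\Pr[F\mid R]\le(1-1/n)^{n/5}<8/9$, a contradiction.

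*The distributions are hard to distinguish.* Consider a deterministic tester making $Q<b$ queries. Strengthen its oracle to reveal, for every $i$, whether $x_i\in S_i$. We may then assume that the tester never repeats a value in any coordinate.

The law of each $S_i$ is invariant under permutations of $[b]$. Hence, whatever the tester does, the answers in coordinate $i$ are distributed as the indicator of $S_i$ on $Q$ fixed values, independently over $i$.

A given answer string with exactly one $1$ has probability $1/b$ in the yes case and $(b-Q)/(b(b-1))$ in the no case. The all-zero string has probability $1-Q/b$ in the yes case, and at least that in the no case. No other string occurs in the yes case. The total variation distance is thus $Q(Q-1)/(b(b-1))$ per coordinate, and at most $Q^2/n$ overall. A tester needs advantage $1/3-o(1)$, so $Q=\Omega(\sqrt n)$. Averaging over coins extends the bound to randomized testers. ∎

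## 8 Conclusions and future work

The number of queries needed to decide whether $s$ rectangles describe a function well does not depend on the size of the domain. The exponent our proof gives is in the hundreds, and the true dependence on $s$ and $\epsilon$ remains to be found. Algorithm 2 uses two rounds of queries, and we do not know whether one round suffices.

Two further questions concern the classes of [AS]. Does estimating the distance to cyclic rectangles require nearly as many queries as learning them? And is there a dimension-free estimator for majorities of parities of intervals? Parities of unbounded fan-in are sensitive to noise, so the smoothing in Section 2.3 would have to be replaced.
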